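# The Slowdown of HIO after a Good Initialization in Haar Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Phase retrieval asks for a signal given only the moduli of its linear measurements. Zhang [1] compared two algorithms for this problem, the Hybrid Input Output (HIO) algorithm [2] and the Generalized Expectation Consistent (GEC) algorithm [3]. In those simulations the two need about the same number of measurements, but HIO needs many more iterations.

The available theory suggests that this gap is a constant factor. Chen and Fannjiang [4] proved that undamped HIO converges geometrically under a spectral gap condition, in a neighbourhood of the solution whose size is not quantified. Levin and Bendory [5] proved geometric convergence of the damped iteration for real measurements, in a ball whose radius is set by the smallest modulus. For alternating projections at a large measurement ratio, Waldspurger [6] obtained a rate and a neighbourhood that are both independent of the dimension.

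This note asks whether the gap is a constant factor when both algorithms start from the noisy copy of the signal used in [1]. It is not. Take a complex Haar sensing matrix, any measurement ratio $\delta>2$, any damping in $(0,2)$, a small initial error $v$, and at least $v^{-2}$ measurements. We prove that, with high probability:

- HIO lowers the error geometrically, at an explicit rate, until it is about $v^2$.
- The error after $t$ iterations is at least $cv^2/t^4$, for all $t$ up to $v^{-1/2}$ divided by a power of $\log(1/v)$.

Thus HIO reaches error $v^k$ in $O(\log(1/v))$ iterations if $k<2$, and needs at least a power of $1/v$ if $k>2$. The state evolution of GEC needs $O(\log(1/v))$ iterations for every $k$. We know of no earlier power law lower bound for HIO on random instances.

The slowdown comes from the small measurements. HIO stores part of the initial noise in its iterate, and each coordinate can remove this noise only at a speed proportional to its own modulus. Measure moduli relative to their typical size. After $t$ iterations, many coordinates of modulus below $\sqrt v/t$ still have the wrong phase. They form a fraction of order $v/t^2$, and each has squared error of order $v/t^2$. Most of the proof shows that the other coordinates cannot repair them.

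## 2 System Model

Let $x\sim\mathcal{CN}(0,\mathrm{Id}_N)$. Let $A\in\mathbb C^{M\times N}$ consist of $N$ columns of an independent Haar unitary matrix. The model is

$$z=Ax,\qquad y=|z|,\qquad M/N\to\delta>2. \tag{1}$$

The initialization is that of [1, (15)], with $v=\delta v_0$:

$$z^0=\frac{1}{1+v}\Big(z+\sqrt{v/\delta}\;g\Big),\qquad g\sim\mathcal{CN}(0,\mathrm{Id}_M)\text{ independent of }(A,x). \tag{2}$$

"With high probability" (w.h.p.) means with probability tending to one along any sequence with

$$v\to0,\qquad Mv^2\ge1. \tag{3}$$

This includes taking the large system limit first and a small $v$ afterwards.

## 3 Hybrid Input Output Algorithm

Let $S$ be the range of $A$ and $P=AA^H$. Let $P_{\rm Mod}(u)_j=y_ju_j/|u_j|$, with any choice of phase when $u_j=0$. For a damping parameter $\beta\in(0,2)$, the iteration is

$$\hat z^t=P_{\rm Mod}(2Pz^t-z^t),\qquad z^{t+1}=z^t+\beta(\hat z^t-Pz^t). \tag{4}$$

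This is [1, (10)], with the damping applied to the whole correction. It is also called the relaxed reflect reflect iteration. For $\beta=1$ it is equivalent to the Douglas–Rachford algorithm and to Fienup's HIO with feedback parameter one [5].

We measure the error of the output $\hat z^t$ and of the signal estimate $A^Hz^t$:

$$\mathrm{MSE}_t=\min_\phi\frac{\|\hat z^t-e^{i\phi}z\|^2}{\|z\|^2},\qquad \mathrm{MSE}^x_t=\min_\phi\frac{\|A^Hz^t-e^{i\phi}x\|^2}{\|x\|^2}. \tag{5}$$

## 4 Generalized Expectation Consistent Algorithm

Our statements about GEC refer to its state evolution, which in the normalization of [1] is

$$v_{t+1}=\frac{v_t^{ext}}{v_t^{ext}+\delta-1},\qquad \frac1{v_t^{ext}}=\frac1{v^{post}(v_t)}-\frac1{v_t}. \tag{6}$$

Here

$$v^{post}(v)=\mathbb E\big[|Z|^2\big(1-R_0^2(2|ZZ'|/v)\big)\big],$$

where $R_0=I_1/I_0$ is the ratio of modified Bessel functions, and $Z'\sim\mathcal{CN}(0,1-v)$ and $Z-Z'\sim\mathcal{CN}(0,v)$ are independent.

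We recall the slope at zero found in [1]. The function $r(1-R_0^2(r))$ is bounded and tends to $1$ as $r\to\infty$, and $|Z|/|Z'|\to1$ in $L^1$ as $v\to0$. Hence $v^{post}(v)\sim v/2$ and $v_{t+1}\sim v_t/(\delta-1)$. For every fixed $k>1$, the recursion therefore goes from $v$ to $v^k$ in

$$(k-1+o(1))\frac{\log(1/v)}{\log(\delta-1)} \tag{7}$$

iterations.

## 5 Comparison

### 5.1 The Convergence Speed and MSE

Put

$$\ell=\log(1/v),\qquad \rho=1-\beta(2-\beta)\Big(\frac12-\frac{\sqrt{\delta-1}}{\delta}\Big)\in(1/2,1). \tag{8}$$

**Theorem 1** *Fix $\delta>2$ and $\beta\in(0,2)$, and assume (1)–(4). There are $c,C>0$, depending only on $\delta$ and $\beta$, such that the following hold w.h.p., where $t_{\max}=v^{-1/2}\ell^{-C}$.*

*(a) For all $1\le t\le t_{\max}$,*
$$\mathrm{MSE}_t\ge c\,v^2/t^4 .$$

*(b) For all $\ell^2\le t\le t_{\max}/2$,*
$$\frac1t\sum_{t\le s<2t}\mathrm{MSE}^x_s\ge c\,v^2/t^4 .$$

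*(c) For each fixed $\epsilon\in(0,\rho)$ there is $c_\epsilon>0$ such that, for all $0\le t\le t_{\max}$,*
$$c_\epsilon v(\rho-\epsilon)^t-v^2\ell^C\le \mathrm{MSE}_t\le Cv(\rho+\epsilon)^t+v^2\ell^C .$$

*(d) $\sum_{C\ell\le t\le t_{\max}}\mathrm{MSE}_t\le v^2\ell^C$.*

The proof is given in Section 6.

### 5.2 The Number of Iterations

Let $\tau(k)$ be the first $t$ with $\mathrm{MSE}_t\le v^k$.

**Theorem 2** *Under the assumptions of Theorem 1, the following hold w.h.p. for each fixed $k$.*

- *If $1<k<2$, then $\tau(k)=(k-1+o(1))\,\ell/\log(1/\rho)$.*
- *If $2<k<4$, then $\tau(k)\ge c\,v^{-(k-2)/4}$. If also $k<5/2$, then $\tau(k)\le 2v^{-(k-2)}\ell^C$.*
- *If $k\ge4$, then $\tau(k)>v^{-1/2}\ell^{-C}$.*

**Proof** For $k<2$ we have $v^2\ell^C=o(v^k)$, so the first claim follows from (c) with $\epsilon\to0$. Part (c) also gives $\tau(k)\ge1$, and then (a) gives both lower bounds. For $2<k<5/2$, the sum in (d) has more than $v^{-(k-2)}\ell^C+1$ terms. One of the first $\lceil v^{-(k-2)}\ell^C\rceil$ of them is at most $v^k$. ∎

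Compared with (7), HIO is within a constant factor of GEC for $k<2$, and slower by at least a power of $1/v$ for $k>2$. In particular, no bound $\mathrm{MSE}_t\le C'\theta^t$ holds w.h.p. with $C'$ and $\theta<1$ independent of $M$ and of small $v$. With $v=M^{-1/2}$, HIO needs at least $M^{1/4-o(1)}$ iterations to reach error $M^{-2}$.

We do not prove that the exponent $4$ in (a) is sharp. The theorems also say nothing about a random initialization or about the error after time $t_{\max}$.

## 6 Evolution of the HIO Iterates

### 6.1 Normalization

We condition on $z$, rotate each coordinate and rescale, so that $z=y$ is positive and $\sum_jy_j^2=M$. Then $S=\mathbb Cy\oplus S_0$, where $S_0$ is a uniformly random $(N-1)$-dimensional subspace of the complex orthogonal complement of $y$.

From now on $\mathbb C^M$ is treated as a real vector space, with

$$\langle f,h\rangle=\frac1M\operatorname{Re}\sum_j\bar f_jh_j,\qquad\|f\|^2=\langle f,f\rangle,\qquad\|f\|_1=\frac1M\sum_j|f_j|.$$

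For an index set $I$ we write $|I|=\#I/M$ and $f_I=f1_I$.

Let $Q=2P-\mathrm{Id}$, $u^t=Qz^t$, $d^t=u^t-y$ and $e^t=\hat z^t-y$. Then

$$d^{t+1}=d^t+\beta(Qe^t-Pd^t),\qquad d^0=-\frac{v}{1+v}\,y+\sigma g. \tag{9}$$

Here $g$ is again standard complex Gaussian and independent of $S$, and $\sigma^2=v(1+o(1))$ w.h.p.

We use the parameters

$$K=\ell^q,\quad \mu=K\sigma,\quad\omega=\ell^2\sigma,\quad\eta=\ell^{-2},\quad t_1=\lceil C_1\ell\rceil,\quad t_*=\lfloor 1/(K^3\sigma)\rfloor .$$

Throughout the proof, $c$ and $C$ depend only on $\delta$ and $\beta$. We write $a\lesssim b$ for $a\le\ell^Cb$. **These constants never depend on $q$.** The number $q$ is fixed last, large compared with the finitely many exponents that occur.

The $y_j^2$ are distributed as independent exponential variables divided by their average. Chernoff bounds at dyadic values of $Y$, and Markov's inequality, give w.h.p.

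$$cY^2\le|\{j:y_j\le Y\}|\le CY^2\quad(K\sigma^2\le Y\le1),\qquad\|y1_{y>\ell}\|\le\sigma^{10}. \tag{10}$$

We fix such a $y$. It follows that

$$\|1/\max(y,\sigma)\|\lesssim1,\qquad\|y_I\|\ge c|I|\quad\text{if }|I|\ge\mu^4. \tag{11}$$

Let $B_0=\{j:y_j\le\mu\}$, and fix $C_0$ with $|B_0|\le(C_0-3)\mu^2$. We call $I$ *small* if $|I|\le C_0\mu^2$. For a small set, $\|y_I\|\lesssim\mu$.

Let $Tf=i\operatorname{Im}f$. On one coordinate, put $e(d)=y(y+d)/|y+d|-y$ and $n(d)=e(d)-Td$. Then

$$|e|\le2\min(y,|d|),\qquad -\operatorname{Re}n=-\operatorname{Re}e=\frac{|e|^2}{2y}, \tag{12a}$$

$$|\operatorname{Re}n|\le C\frac{(\operatorname{Im}d)^2}y,\qquad|\operatorname{Im}n|\le C\frac{|d|\,|\operatorname{Im}d|}y\qquad\text{if }|d|\le y/2, \tag{12b}$$

$$|n(d)-n(\xi)|\le C|d-\xi|\min\Big(1,\frac{|\xi|+|d-\xi|}y\Big)\qquad\text{if }|\xi|\le y/4. \tag{12c}$$

The first two lines follow by writing $y+d$ in polar form. For the third, use $|\nabla n(d)|\le C|d|/y$ on $|d|\le y/2$ when $|d-\xi|\le y/4$, and $|n(d)|\le3|d|$ otherwise.

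With $n^t=n(d^t)$, equation (9) becomes

$$d^{t+1}=Jd^t+\beta Qn^t,\qquad J=\mathrm{Id}+\beta(QT-P)=\Big(1-\frac\beta2\Big)\mathrm{Id}+\frac\beta2Q(2T-\mathrm{Id}). \tag{13}$$

The last form shows that $\|J\|\le1$. The same is true if $T$ is replaced by any orthogonal projection.

### 6.2 The Linear Part

Let $\xi^t=J^td^0$ be the linearized trajectory. Let $\Pi_F$ and $\Pi_0$ be the orthogonal projections onto $F=S^\perp\cap\mathbb R^M$ and onto $\mathbb R\,iy$, and let $\Pi=\Pi_F+\Pi_0$. The vector $w^0=\Pi_Fd^0$ is the stored noise. The next three lemmas are proved in Appendix A.

**Lemma 1** *W.h.p., $J\Pi=\Pi J=\Pi$, $\dim F=M-2N+1$, and $\lambda=\|J-\Pi\|$ satisfies $\lambda^2=\rho+o(1)$. Moreover,*

$$\|p\|\le C\|\operatorname{Re}p\|\quad\text{for all }p\in S\text{ with }\langle p,iy\rangle=0, \tag{14}$$

$$c_\epsilon\sigma^2(\rho-\epsilon)^t\le\|(T-\Pi_0)\xi^t\|^2\le C\sigma^2\lambda^{2t}\quad\text{for all }t\le t_*. \tag{15}$$

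We choose $C_1$ so that $\lambda^{t_1}\le\sigma^{10}$. With $H_k=(J^k-\Pi)Q$ we have

$$J^kQ=-\Pi_F+\Pi_0+H_k,\qquad\|H_k\|\le\lambda^k. \tag{16}$$

Put $\|f\|_*=\|f\|_1+\mu\|f\|$. We call an operator $X$ *almost diagonal* if there is a map $Df=a\operatorname{Re}f+ib\operatorname{Im}f$, with real $a,b$ bounded by $C$, such that

$$\|((X-D)f)_I\|\lesssim\|f\|_*\quad\text{for all }f\text{ and all small }I.$$

**Lemma 2** *W.h.p., the operators $\Pi_F$, $H_k$ and $QH_k$ for $0\le k\le t_1$ are almost diagonal, with uniform constants. For $\Pi_F$ one can take $D=\kappa\operatorname{Re}$, where $\kappa\to1-2/\delta$. All diagonal entries of $\Pi_F$ on $\mathbb R^M$ are $\kappa+o(1)$. For real $f$ and $|I|\le(C_0-2)\mu^2$,*

$$\|f\|\le C\big(\|\Pi_Ff\|+\|f_{I^c}\|_1/\mu\big). \tag{17}$$

We write $D_k$ for the map $D$ belonging to $H_k$. For a finite scalar sequence $(f^r)$, let

$$[f]=\max_r|f^r|+\Big(\sum_r(\operatorname{Im}f^r)^2\Big)^{1/2}.$$

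Put $\Gamma_j=|w^0_j|+[(\xi_j^r)_{r\le t_*}]$ and $\mathcal E=\{j:\Gamma_j>\omega\}$.

**Lemma 3** *W.h.p., $\|d^0\|\le2\sigma$, $\|\Pi_0d^0\|\lesssim\sigma^3$ and $\|\Gamma_{\mathcal E}\|\le\sigma^{10}$.*

### 6.3 The Decoupling of the Coordinates

This subsection and the next are deterministic on the events above.

Define $\hat\xi^t=\xi^t1_{\mathcal E^c}$ for $t<t_1$, and $\hat\xi^t=w^01_{\mathcal E^c}$ for $t\ge t_1$. Then $|\hat\xi^t_j|\le\omega$ and $\|\xi^t-\hat\xi^t\|\lesssim\sigma^3$. Put

$$\tilde n^t=n(\hat\xi^t)1_{B_0^c},\qquad\chi^t=\beta\sum_{s<t}J^{t-1-s}Q\tilde n^s .$$

By (11) and (12b),

$$\|\tilde n^t\|\lesssim\sigma^2,\qquad \tilde n^t=0\ \text{ for }t\ge t_1,\qquad\|\chi^t\|\lesssim\sigma^2. \tag{18}$$

Let $m^s=n^s-\tilde n^s$ and $\alpha^r=-\beta\sum_{s<r}\operatorname{Re}m^s$. Terms with a negative time index are zero. From (13) and (16),

$$d^r=\xi^r+\chi^r+\Pi_F\alpha^r+\beta\sum_{s<r}\Pi_0m^s+\beta\sum_{k\ge0}H_km^{r-1-k}. \tag{19}$$

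Finally, let $\psi_s=\langle iy,e^s\rangle$ and $E_s=\|e^s-i\psi_sy\|$. We shall argue by induction on the statement

$$\mathcal H(t):\qquad\|d^s-\xi^s\|\le K\sigma^2\ \text{ for }s\le t,\qquad\sum_{t_1\le s<t}E_s^2\le K^2\sigma^4 .$$

**Lemma 4** *Suppose $t\le t_*$ and $\mathcal H(t)$ holds. Then for all $r\le t$,*

$$\|m^r\|_*+\|\alpha^r\|_*\lesssim K^2\sigma^3,\qquad\text{and}\qquad\|e^r\|\lesssim K\sigma^2\ \text{ if }r\ge t_1. \tag{20}$$

*Moreover,*

$$d^r=\xi^r+\chi^r+\kappa\alpha^r+\beta\sum_{k\le t_1}D_km^{r-1-k}+\zeta^r, \tag{21}$$

*where $\|\zeta^r_I\|\lesssim K^2\sigma^3$ for every small $I$.*

**Proof** Let $f=d^r-\hat\xi^r$, so that $\|f\|\le2K\sigma^2$. Outside $B_0$, (12c) gives $\|m^r_{B_0^c}\|\le C\|f\|$ and

$$\|m^r_{B_0^c}\|_1\le C\omega\|f\|\,\|1_{B_0^c}/y\|+C\|f\|^2/\mu\lesssim K\sigma^3 .$$

On $B_0$ we have $|m^r_j|\le3(\omega+|f_j|)$. Hence $\|m^r_{B_0}\|\lesssim K\sigma^2$ and $\|m^r_{B_0}\|_1\lesssim\mu K\sigma^2$. This bounds $\|m^r\|_*$. For $r\ge t_1$ we have $e^r=Tf+m^r$, which bounds $\|e^r\|$.

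For $r\le t_1$, the bound on $\alpha^r$ follows by summation. For $r>t_1$, let

$$\alpha'=\alpha^r-\alpha^{t_1}=\beta\sum_{t_1\le s<r}\frac{|e^s|^2}{2y}.$$

By (9), $\Pi_F\alpha'=\Pi_F(d^r-d^{t_1})$. Since $\Pi_F\xi^s$ does not depend on $s$, this has norm at most $2K\sigma^2$. Outside $B_0$ we have $|e^s|^2/(2y)\le|e^s-i\psi_sy|^2/\mu+\psi_s^2y$. Therefore

$$\|\alpha'_{B_0^c}\|_1\lesssim K^2\sigma^4/\mu+t_*K^2\sigma^4\lesssim K\sigma^3 .$$

Now (17) gives $\|\alpha'\|\lesssim K\sigma^2$. Together with $\|\alpha'_{B_0}\|_1\le C\mu\|\alpha'\|$, this proves (20).

To obtain (21), apply Lemma 2 to (19). The terms with $k>t_1$ have total norm $O(\sigma^{10})$. On a small set $I$, each $\Pi_0m^s$ has norm $\|y_I\|\,|\langle iy,m^s\rangle|\lesssim\mu\|m^s\|_*$, and there are at most $t_*\le1/\mu$ such terms. ∎

### 6.4 The Stability of the Iteration

**Lemma 5** *We have $\|d^t-\xi^t\|\lesssim\sigma^2$ for all $t\le t_*$, and $\sum_{t_1\le s<t_*}E_s^2\lesssim\sigma^4$. In particular, $\mathcal H(t_*)$ holds.*

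**Proof** The statement $\mathcal H(0)$ is trivial. Assume $\mathcal H(t)$ with $t<t_*$. We prove both bounds up to time $t+1$, with exponents independent of $t$ and $q$. For large $q$ this gives $\mathcal H(t+1)$.

*Step 1: few coordinates leave the linear regime.* Let

$$B=\Big\{j:\ \Gamma_j>\eta y_j\ \text{ or }\ \max_{r\le t}|d^r_j|>\eta y_j\Big\}.$$

Rewrite (21) as

$$d^r=\gamma^r-\beta\kappa\sum_{s<r}\operatorname{Re}n^s+\beta\sum_{k\le t_1}D_kn^{r-1-k}, \tag{22}$$

where

$$\gamma^r=\xi^r+\chi^r+\beta\kappa\sum_{s<r}\operatorname{Re}\tilde n^s-\beta\sum_{k\le t_1}D_k\tilde n^{r-1-k}+\zeta^r .$$

Put $G_j=\Gamma_j+[(\gamma^r_j)_{r\le t}]$. We claim that for small $I$,

$$\|G_I\|\lesssim\sigma\sqrt{|I|}+\sigma^2. \tag{23}$$

The contributions are as follows.

- The terms $\Gamma$ and $\xi$ contribute at most $2\omega\sqrt{|I|}+2\sigma^{10}$.
- Split each of the $t_1$ summands of $\chi$ by (16). The $\Pi_F$ part is real and constant in time, and the $H_k$ part decays geometrically, so together they contribute at most $C\|\tilde n^s\|$. The $\Pi_0$ part contributes at most $2\sqrt{t_*}\,\|y_I\|\|\tilde n^s\|\lesssim\sigma^2$.
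- The two sums involving $\tilde n$ contribute $\lesssim\sigma^2$, by (18).
- The term $\zeta$ contributes $\lesssim\sqrt{t_*}K^2\sigma^3\le\sigma^2$.

Next suppose that $G_j\le\eta y_j/4$. We show by induction on $r\le t$ that $|d_j^r|\le\eta y_j$. Let $h^2=\sum_{s\le r}(\operatorname{Im}d_j^s)^2$. The imaginary part of (22), with (12b) and Young's convolution inequality, gives $h\le G_j+C\ell\eta h$. Hence $h\le2G_j$. The real part then gives

$$|\operatorname{Re}d^r_j|\le G_j+Ch^2/y_j\le2G_j .$$

So $|d_j^r|\le4G_j\le\eta y_j$, and $j\notin B$.

It follows that $y_j\le4G_j/\eta$ on $B$. By (11) and (23), every small $I\subset B$ with $|I|\ge\sigma^2$ satisfies $|I|\lesssim\sigma\sqrt{|I|}+\sigma^2$, and hence $|I|\lesssim\sigma^2$. For large $q$ this excludes subsets with $\mu^2\le|I|\le2\mu^2$. Thus $|B|\le\mu^2$, and taking $I=B$ gives

$$|B|+\|y_B\|+\|\Gamma_B\|\lesssim\sigma^2. \tag{24}$$

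*Step 2: the first $t_1$ iterations.* Let $f^s=d^s-\xi^s$. Let $J_B$ be the operator in (13) with $T$ replaced by $T1_{B^c}$, so that $\|J_B\|\le1$. Then

$$f^{s+1}=J_Bf^s+\beta Q\big((e^s-T\xi^s)1_B+n^s1_{B^c}\big).$$

The forcing on $B$ has norm at most $2\|y_B\|+\|\Gamma_B\|$. For $s\le t$ and $j\notin B$, (12b) and (12c) give

$$|n_j^s|\le C\eta|f_j^s|+C\Gamma_j^2/y_j .$$

Here $\Gamma_j^2/y_j$ is at most $\omega^2/\max(y_j,\omega)$ outside $\mathcal E$, and at most $\Gamma_j$ on $\mathcal E$. Therefore

$$\|f^{s+1}\|\le(1+C\eta)\|f^s\|+\ell^C\sigma^2 .$$

Since $f^0=0$ and $\eta t_1\to0$, we get $\|f^s\|\lesssim\sigma^2$ for $s\le\min(t+1,t_1)$. We may now assume $t\ge t_1$.

*Step 3: a reference point.* We find $w\in F$ with

$$\|w-w^0\|\lesssim\sigma^2,\qquad w_j\ge y_j\ \text{ on }B,\qquad w_j\ge-2\eta y_j\ \text{ outside }B. \tag{25}$$

Let $b=(y+\Gamma)1_B-\eta y1_{B^c}$ and $\Lambda=\|b_B\|\lesssim\sigma^2$. Suppose $\nu\in\mathbb R_+^M$ and $\langle\nu,b\rangle>0$. Then

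$$\eta\mu\|\nu_{(B\cup B_0)^c}\|_1\le\Lambda\|\nu\| .$$

Since $\Lambda/(\eta\mu^2)\to0$, inequality (17) gives $\|\nu\|\le C\|\Pi_F\nu\|$. Hence

$$\langle\nu,b\rangle\le C\Lambda\|\Pi_F\nu\|\quad\text{for all }\nu\in\mathbb R^M_+ .$$

By the separation theorem, the closed ball of radius $C\Lambda$ in $F$ meets $b+\mathbb R^M_+$ at some point $w'$. Since $|w^0_j|\le\Gamma_j$, the vector $w=w^0+w'$ satisfies (25).

*Step 4: the later iterations.* For $s\ge t_1$ let $V_s=\|d^s-w\|^2$. Fix $t_1\le s\le t$, drop the index $s$, and put $\Delta=Qe-Pd$. Since $Pw=0$,

$$\langle d-w,\Delta\rangle=\|e\|^2-\langle d-w,e\rangle-\|\Delta\|^2 .$$

Writing $u_j$ in polar form gives

$$\operatorname{Re}\big(\overline{(d_j-w_j)}\,e_j\big)=(|u_j|+y_j+w_j)\frac{|e_j|^2}{2y_j}.$$

We obtain the following version of the usual Fejér identity for relaxed Douglas–Rachford iterations (see [7] for the convex case):

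$$V_{s+1}-V_s=-\beta(2-\beta)\|\Delta\|^2+\frac\beta M\sum_j(y_j-|u_j|-w_j)\frac{|e_j|^2}{y_j}. \tag{26}$$

On $B$ the summands are nonpositive. Outside $B$,

$$y_j-|u_j|-w_j\le\min(3\eta y_j,\ |d_j|+|w_j|).$$

Since $|e_j|^2\le2|e_j-i\psi y_j|^2+2\psi^2y_j^2$ and $\|d\|+\|w\|\le C\sigma$, the last term of (26) is at most $C\eta E^2+C\sigma\psi^2$.

It remains to bound $E$ in terms of $\|\Delta\|$. Let $a=-\operatorname{Re}e$. Outside $B$ we have $|e_j-i\psi y_j|\le3\eta y_j$, so (12a) gives $\|a_{B^c}\|\le3\eta E+\psi^2$. Also

$$\|\Pi_Fa\|=\|\Pi_Fe\|\le\|e-Pe\|\le\|\Delta\| .$$

Applying (17) to $a_B$ with $I=B$ yields $\|a\|\le C(\|\Delta\|+\eta E+\psi^2)$. Now apply (14) to $p=Pe-i\psi y$, whose real part has norm at most $\|a\|+\|\Delta\|$. This gives

$$E\le\|p\|+\|\Delta\|\le C(\|\Delta\|+\eta E+\psi^2).$$

Since $\eta\to0$, we conclude from (26) that

$$V_{s+1}\le V_s-cE_s^2+C\sigma\psi_s^2 .$$

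By (20), the last terms sum to $\lesssim t_*\sigma K^2\sigma^4\le\sigma^4$. For $s\ge t_1$ we have $\|\xi^s-w\|\lesssim\sigma^2$, so Step 2 gives $V_{t_1}\lesssim\sigma^4$. Summation proves both bounds up to time $t+1$. ∎

### 6.5 The Small Measurements

**Lemma 6** *There is $c_1>0$ such that the following holds w.h.p. For every power of two $L$ with $1\le L\le t_*$ and every $s\le\min(4L,t_*)$, at least one twentieth of the indices in*

$$W=W_L=\{j:y_j\le c_1\sigma/L\}$$

*satisfy $\operatorname{Re}u^s_j<0$.*

**Proof** For any fixed $c_1$, (10) shows that $W\subset B_0$, that $|W|$ is of order $\sigma^2/L^2$, and that $\#W\ge cK^6$. We treat the terms of (21) in turn.

*The stored noise.* Put $c_2=\frac12\sqrt{1-2/\delta}$. Given $S$, the variable $\operatorname{Re}\xi^s_j$ with $j\in W$ is Gaussian with mean $o(\sigma)$. Since $J\Pi_F=\Pi_F$, its variance is at least

$$\sigma^2(\Pi_F)_{jj}/2=(2+o(1))c_2^2\sigma^2 .$$

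Let $\varphi$ be the piecewise linear function that equals $1$ below $-1.2c_2\sigma$ and $0$ above $-c_2\sigma$. The average of $\varphi(\operatorname{Re}\xi_j^s)$ over $W$ has mean at least $1/6$. It is $C/\sqrt{\#W}$-Lipschitz in $g$ for the unnormalized Euclidean norm. Gaussian concentration and a union bound over $(L,s)$ show that w.h.p. at least one tenth of $W$ satisfies $\operatorname{Re}\xi_j^s\le-c_2\sigma$.

*The term $\chi$.* Let $\mathcal O$ be the group of real orthogonal matrices that fix $y$ and every coordinate outside $B_0$. The law of $(S,g)$ is invariant under $\mathcal O$. Replacing $(S,g)$ by $(OS,Og)$ replaces $\xi^r$ by $O\xi^r$ and $w^0$ by $Ow^0$. It therefore leaves $\tilde n^r=O\tilde n^r$ unchanged, and replaces $\chi^s$ by $O\chi^s$.

For a fixed vector $f$ and a Haar element $O\in\mathcal O$,

$$\mathbb E\|(Of)_W\|^2\le C\frac{|W|}{|B_0|}\|f\|^2 .$$

For the component of $f_{B_0}$ orthogonal to $\mathbb Cy_{B_0}$, this follows from rotation invariance. For the remaining component it holds because $W$ consists of the smallest entries of $y_{B_0}$.

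The bound (18) holds for every $(S,g)$. Hence $\mathbb E\|\chi_W^s\|^2\lesssim\sigma^2|W|/K^2$. Apply Markov's inequality to the $O(\ell^2)$ pairs $(L,s)$ with $s\le2t_1$. For larger $s$, use $\|\chi^s-\chi^{2t_1}\|\le\sigma^{10}$. We get $\|\chi^s_W\|=o(\sigma\sqrt{|W|})$ uniformly, w.h.p.

*The term $\zeta$.* Lemmas 4 and 5 give $\|\zeta^s_W\|\lesssim K^2\sigma^3$, while $\sigma\sqrt{|W|}\ge cK^3\sigma^3$. So $\|\zeta^s_W\|=o(\sigma\sqrt{|W|})$ as well.

*The coordinate's own terms.* On $W$ we have $m^r_j=n^r_j$ and $|\operatorname{Re}n^r_j|\le2y_j$. Thus (21) gives

$$\operatorname{Re}u_j^s\le\operatorname{Re}\xi_j^s+C_2Ly_j+|\chi_j^s|+|\zeta_j^s|,$$

where $C_2$ does not depend on $c_1$. Choose $c_1=c_2/(2C_2)$, so that $C_2Ly_j\le c_2\sigma/2$. By Chebyshev's inequality, $|\chi_j^s|+|\zeta_j^s|<c_2\sigma/2$ on all but a vanishing fraction of $W$. The lemma follows. ∎

### 6.6 The Change of MSE

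**Proof of Theorem 1** We fix $q$ and then take the constant $C$ of the theorem large. In particular, $t_{\max}<t_*$. For $s\le t_*$ we have $\|d^s\|\le3\sigma$ and $\|e^s\|\le6\sigma$. The optimal phases in (5) therefore satisfy $1-\cos\phi=O(\sigma^2)$.

*(a)* Choose a power of two $L$ with $L\le t<2L$. For $s\le\min(4L,t_*)$, let $W'_s$ be the subset of $W=W_L$ on which $\operatorname{Re}u_j^s<0$. On this set $\operatorname{Re}\hat z^s_j<0$, so $|\hat z_j^s-e^{i\phi}y_j|\ge y_j/2$. By Lemma 6 and (11),

$$\mathrm{MSE}_s\ge\tfrac14\|y_{W'_s}\|^2\ge c\,\sigma^4/t^4. \tag{27}$$

Taking $s=t$ proves (a).

*(b)* Keep $L$ and $W$. Let $e^{av}$ and $d^{av}$ be the averages of $e^s$ and $d^s$ over $t\le s<2t$. Summing (9) and applying $Q$ gives

$$Pd^{av}=e^{av}-\frac{Q(d^{2t}-d^t)}{\beta t}.$$

Since $t\ge\ell^2\ge2t_1$, the vectors $\xi$ and $\chi$ change by $O(\sigma^{10})$ between times $t$ and $2t$, and $\alpha^{2t}-\alpha^t=-\beta t\operatorname{Re}e^{av}$. Substituting (19), we obtain

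$$\operatorname{Re}Pd^{av}=(\mathrm{Id}-\Pi_F)\operatorname{Re}e^{av}-\frac1t\operatorname{Re}\sum_{k\le t_1}QH_k\big(m^{2t-1-k}-m^{t-1-k}\big)+O(\sigma^{10}).$$

Now use Lemma 2, the bounds (20), and $|\operatorname{Re}m_j^r|\le2y_j$ on $W$. They give

$$\big\|\big(\operatorname{Re}Pd^{av}-(1-\kappa)\operatorname{Re}e^{av}\big)_W\big\|\le\frac{C\ell}t\|y_W\|+\frac{\ell^CK^2\sigma^3}t=o(\sigma^2/t^2),$$

where $C$ is again independent of $q$.

We have $-\operatorname{Re}e_j^s\ge0$ everywhere and $-\operatorname{Re}e_j^s\ge y_j$ on $W'_s$. By (27), $\langle y_W,-\operatorname{Re}e^{av}\rangle\ge c\sigma^4/t^4$. Since $\|y_W\|\le C\sigma^2/t^2$, it follows that $\|(\operatorname{Re}e^{av})_W\|\ge c\sigma^2/t^2$. As $1-\kappa\to2/\delta$,

$$\|(\operatorname{Re}Pd^{av})_W\|\ge c\,\sigma^2/t^2 .$$

Finally, $Pz^s=y+Pd^s$, so

$$\sqrt{\mathrm{MSE}_s^x}\ge\|(\operatorname{Re}Pd^s)_W\|-C\sigma^2\|y_W\| .$$

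Averaging over $s$ and applying Jensen's inequality proves (b).

*(c) and (d)* Expanding $e^{i\phi}$ to second order gives

$$\big|\sqrt{\mathrm{MSE}_t}-E_t\big|\le2\|e^t\|^2. \tag{28}$$

By (18), (20) and Lemma 5, $\|e^t-T\xi^t\|\lesssim K\sigma^2$. Hence $\sqrt{\mathrm{MSE}_t}$ differs from $\|(T-\Pi_0)\xi^t\|$ by $\lesssim K\sigma^2$, and (15) gives (c). By (20), (28) and Lemma 5,

$$\sum_{t_1\le t<t_*}\mathrm{MSE}_t\lesssim\sigma^4+t_*K^4\sigma^8\lesssim\sigma^4,$$

which is (d). ∎

## A The Proof of the Linear Estimates

**Proof of Lemma 1** We use the principal angle decomposition of the linearized iteration, as in [4] and [8]. Put $M'=M-1$ and $N'=N-1$. In a real orthonormal basis of $y^\perp$, the space $S_0$ is the range of a Haar $M'\times N'$ matrix $A_0$.

In Euclidean norms, $|\operatorname{Re}A_0h|^2=(|h|^2+\operatorname{Re}h^{\mathsf T}A_0^{\mathsf T}A_0h)/2$. By the Takagi factorization, the form $\|\operatorname{Re}p\|^2$ on $S_0$ has eigenvalues $(1\pm s_k)/2$, where the $s_k$ are the singular values of $A_0^{\mathsf T}A_0$.

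This matrix is a corner of the circular orthogonal ensemble. By [9], the numbers $x_k=s_k^2\in(0,1)$ have joint density proportional to

$$\prod_{k<l}|x_k-x_l|\prod_k(1-x_k)^{(M'-2N'-1)/2}.$$

This is the real Jacobi ensemble of size $N'$ with $N'+1$ and $M'-N'$ degrees of freedom. We use two known facts about it.

- Its empirical distribution converges in probability to a law with support $[0,4(\delta-1)/\delta^2]$ [10].
- Its largest point converges in probability to the right end of this support [11].

The result of [11] is stated for even $N'$. The odd case follows because the norm of a corner increases with its size. This proves (14).

The space $\mathbb C^M$ is the orthogonal sum of $\mathbb R\,iy$, $F$, $\mathbb Ry$, $iF$, and $2N'$ real planes that are invariant under both $P$ and $T$. Counting dimensions gives $\dim F=M'-2N'$. On the first two summands $J=1$, and on the next two $J=1-\beta$.

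Each plane corresponds to an eigenvalue $\sin^2\theta=(1\pm s_k)/2$, and $Q(2T-\mathrm{Id})$ rotates it by $2\theta$. So on this plane $J$ is a rotation multiplied by

$$\big(1-\beta(2-\beta)\sin^2\theta\big)^{1/2}.$$

This gives the statements about $\Pi$ and $\lambda$. The upper bound in (15) follows from $(T-\Pi_0)\Pi=0$ and $\|d^0\|\le2\sigma$.

For the lower bound, w.h.p. at least $c_\epsilon M$ of the planes have squared multiplier at least $\rho-\epsilon$. Given $S$, the components of $T\xi^t$ in these planes are independent centered Gaussians with variance at least $\sigma^2(\rho-\epsilon)^t/(2M)$. A chi-square tail bound and a union bound over $t\le t_*$ finish the proof. ∎

**Proof of Lemma 2** Let $X$ be one of $J^k$, $J^kQ$ and $QJ^kQ$, with $k\le t_1$. Write $S_0$ as the image of a fixed subspace under a Haar unitary $U$ of $y^\perp$. For unit vectors $f$ and $h$, the function $\langle h,Xf\rangle$ is $C\ell$-Lipschitz in $U$ for the Hilbert–Schmidt norm. By concentration on the unitary group [12], it deviates from its mean by more than $\ell^2\mu$ with probability at most $2\exp(-cM\mu^2\ell^2)$.

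Take $1/4$-nets of the unit vectors supported on each small set. Together they have at most $\exp(CM\mu^2\ell)$ elements. So w.h.p.

$$\|((X-\mathbb EX)f)_I\|\lesssim\mu\|f\| \tag{29}$$

for all these $X$, all small $I$, and all $f$ with small support.

The operator $\mathbb EX$ preserves $\mathbb Cy$ and its complement. It commutes with complex conjugation and with every real orthogonal matrix that fixes $y$. On the complement of $\mathbb Cy$ it therefore equals a map $D=a\operatorname{Re}+ib\operatorname{Im}$ with $|a|,|b|\le1$. A vector $f$ with small support has a component of norm $\lesssim\mu\|f\|$ in $\mathbb Cy$. Hence (29) also holds with $D$ in place of $\mathbb EX$.

For general $f$ we use the sorting argument from compressed sensing [13]. Split the coordinates, in decreasing order of modulus, into blocks $f^{(1)},f^{(2)},\dots$ of size $\lceil\mu^2M\rceil$. Then

$$\sum_i\|f^{(i)}\|\le\|f\|+\|f\|_1/\mu .$$

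Summing (29) over the blocks shows that $X$ is almost diagonal.

Since $\|\Pi-J^{t_1}\|\le\sigma^{10}$, the operators $\Pi$, $H_k$ and $QH_k$ are almost diagonal too. So is $\Pi_0$, with $D=0$, because $\|y_I\|\lesssim\mu$. Hence $\Pi_F$ is almost diagonal, and since $\Pi_Ff=\Pi_F\operatorname{Re}f$ we may take $D=\kappa\operatorname{Re}$. Testing on one coordinate gives $|(\Pi_F)_{jj}-\kappa|\lesssim\mu$. Taking the trace gives $\kappa\to1-2/\delta$.

For (17), add to $I$ the $\lceil\mu^2M\rceil$ largest coordinates of $f$ outside $I$. The resulting set $I'$ is small, and $\|f_{I'^c}\|\le\|f_{I^c}\|_1/\mu$. Since $\|f_{I'}\|_*\le C\mu\|f_{I'}\|$, we have $\|\Pi_Ff_{I'}\|\ge(\kappa-o(1))\|f_{I'}\|$. The triangle inequality gives (17). ∎

**Proof of Lemma 3** The first bound follows from $\|g\|\to1$. The second holds because $\langle iy,g\rangle$ has variance $1/(2M)\le\sigma^4$.

For the third, condition on an $S$ for which $\lambda$ is bounded away from $1$. The deterministic part of $d^0$ contributes at most $vy_j$ to $\Gamma_j$. Every coordinate of $J^rg$ and of $\Pi_Fg$ is Gaussian with variance at most one. Also

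$$\operatorname{Im}(J^rg)_j=y_j\langle iy,g\rangle+\operatorname{Im}((J^r-\Pi)g)_j,$$

where the last term has standard deviation at most $\lambda^r$. With $p=\ell^2$, Gaussian moment bounds give

$$(\mathbb E\Gamma_j^p)^{1/p}\le vy_j+C\sigma\sqrt p\,\Big((t_*+2)^{1/p}+y_j\sqrt{t_*/M}\Big)\le C\sigma(\ell+y_j).$$

If $y_j\le\ell$, then $\mathbb E\,\Gamma_j^21_{\Gamma_j>\omega}\le\omega^2(C/\ell)^p\le\sigma^{22}$. If $y_j>\ell$, then $\mathbb E\Gamma_j^2\le C\sigma^2y_j^2$. By (10), $\mathbb E\|\Gamma_{\mathcal E}\|^2\le C\sigma^{22}$, and Markov's inequality finishes the proof. ∎
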